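# A short proof of an $O(n^{2/3})$ approximation ratio for the $k$-Steiner Forest problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** $k$-Steiner Forest; Spanning forest; Shortest path; Approximation algorithm

**Abstract.** In the $k$-Steiner Forest problem, we are given an undirected graph on $n$ vertices with nonnegative edge costs and a set of vertex pairs, and we seek a cheapest forest connecting at least $k$ of the pairs. Zhang and Xia proved that the problem can be approximated within $O(n^{2/3}\log k)$ in polynomial time. We give a short, self-contained proof of their theorem, with the stronger ratio $6n^{2/3}$. The algorithm buys a spanning forest of the cheap edges and adds at most $2n^{2/3}$ shortest paths, and its analysis is a single counting argument. Better ratios are known, but unlike their proofs, ours needs neither a $k$-MST algorithm nor a tree embedding, and it has no set cover analysis.

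## 1. Introduction

An instance of the $k$-Steiner Forest problem ($k$-Forest for short) consists of an undirected graph $G=(V,E)$ on $n$ vertices, rational edge costs $c(e)\ge 0$, a set $D=\{(s_1,t_1),\dots,(s_l,t_l)\}$ of distinct vertex pairs called *demands*, and an integer $k\ge 1$. A subgraph *connects* a demand if it contains a path between the two endpoints. The task is to find a forest of minimum cost that connects at least $k$ demands. We write $OPT$ for this cost and $d(s,t)$ for the distance between $s$ and $t$ in $G$. We assume throughout that a solution exists, that is, that at least $k$ demands have finite distance.

The case $k=l$ is the Steiner Forest problem, and the case in which all demands share an endpoint contains the rooted $k$-MST problem. Both have 2-approximation algorithms [1,4]. The general problem appears to be much harder: Hajiaghayi and Jain [6], who introduced it, showed that good approximations for it would give good approximations for Densest $k$-Subgraph.

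Segev and Segev [7] obtained the ratio $O(n^{2/3}\log l)$ by Lagrangian relaxation. Zhang and Xia [8] replaced the relaxation by a greedy algorithm for partial set cover and obtained $O(n^{2/3}\log k)$. This is the theorem we reprove. Gupta, Hajiaghayi, Nagarajan and Ravi [5] achieved $O(\min\{\sqrt n,\sqrt k\})$, and Dinitz, Kortsarz and Nutov [3] achieved $n^{0.448}$ for unit costs. Recently Chlamtáč [2] gave a randomized $n^{0.3+\varepsilon}$-approximation for general costs, using tree embeddings and subsampling. Zhao and Xiao [9] also treat $k$-Forest in their work on Dial-a-Ride.

The simplest earlier proof of the Zhang–Xia bound that we know is the $O(\sqrt n)$ argument of [5, Sections 2.2 and 2.3]. Like the proof in [8], it has three layers:

1. A greedy covering argument reduces $k$-Forest to finding a tree of small cost per connected demand.
2. A case analysis, over guessed parameters of the best such tree, reduces that problem to instances of $k$-MST.
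3. These instances are solved by Garg's algorithm [4], itself a substantial primal-dual result.

### 1.1. Our results and techniques

We give a deterministic polynomial time $6n^{2/3}$-approximation algorithm for $k$-Forest (Theorem 3). None of the three layers is used. The only subroutines are spanning forests, shortest paths and sorting.

The idea is as follows. Suppose that we know $OPT$. We can afford a spanning forest of all edges of cost at most $OPT/n^{1/3}$, so we buy one. An optimal solution has at most $n^{1/3}$ edges above this threshold. Hence the additional demands that it connects run between at most $2n^{2/3}$ pairs of components of our forest. Each such pair can be joined by a path of cost at most $OPT$. Among all pairs that can be joined at this price, we therefore join the $\lfloor 2n^{2/3}\rfloor$ pairs with the most demands between them. This connects at least $k$ demands in one pass, so no logarithmic factor arises.

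The individual ingredients are familiar. Guessing a cost bound within a factor of two appears in [5,7]. Contracting edges of cost at most $OPT/n$ is a standard preprocessing step, used for instance in [2], and clusters of vertices are used for nearly uniform costs in [3]. The tree construction of [7,8] connects a single demand by a shortest path in its easy case, and it also uses the fact that few vertices span few pairs. What we add, and have not seen in earlier work, is the observation that with the threshold raised to $OPT/n^{1/3}$, counting pairs of components solves the whole problem.

## 2. The counting lemma

Let $h=n^{1/3}$, and fix a *budget* $L\ge 0$. An edge $e$ is *light* if $c(e)\le L/h$, and *heavy* otherwise. The *clusters* are the connected components of the graph formed by $V$ and the light edges. Thus every edge between two different clusters is heavy.

A demand is *internal* if its endpoints lie in the same cluster. We partition the other demands into *groups*, one for each unordered pair of distinct clusters $X,Y$, consisting of the demands with one endpoint in $X$ and the other in $Y$. A group is *near* if it contains a demand $(s,t)$ with $d(s,t)\le L$.

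**Lemma 1** (The Counting Lemma). *If $L\ge OPT$, then there is a collection of at most $2h^2$ near groups that, together with the internal demands, accounts for at least $k$ demands.*

**Proof.** Let $F^*$ be an optimal forest. Its cost is at most $L$ and each heavy edge costs more than $L/h$, so it has at most $h$ heavy edges (and none if $L=0$). Mark every cluster that contains an endpoint of a heavy edge of $F^*$. At most $2h$ clusters are marked, so there are at most $(2h)^2/2=2h^2$ pairs of marked clusters.

Let $(s,t)$ be a demand that is connected by $F^*$ and is not internal. The $s$–$t$ path in $F^*$ leaves the cluster of $s$ by a heavy edge and enters the cluster of $t$ by a heavy edge, so both clusters are marked. The path costs at most $L$, so the group of $(s,t)$ is near. Hence each of the at least $k$ demands connected by $F^*$ is internal or lies in a near group between two marked clusters. □

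## 3. Approximating $k$-Forest

### 3.1. Finding a forest for a given budget

Lemma 1 suggests serving the largest near groups, at the price of one path each.

> **Algorithm $\mathcal A$**
>
> **input:** Graph $G$ with costs $c$, demand set $D$, and budget $L\ge0$.
> **output:** A forest in $G$.
>
> (1) **let** $H$ consist of a spanning tree of light edges for each cluster
> (2) choose the $\lfloor 2h^2\rfloor$ near groups with the most demands (all near groups, if there are fewer)
> (3) **for** each chosen group, pick a demand $(s,t)$ in it with $d(s,t)\le L$, and add a shortest $s$–$t$ path to $H$
> (4) **return** a spanning forest of $H$

**Lemma 2.** *The forest returned by algorithm $\mathcal A$ costs at most $3n^{2/3}L$. If $L\ge OPT$, it connects at least $k$ demands.*

**Proof.** Step 1 buys fewer than $n$ edges, each of cost at most $L/h$. Step 3 buys at most $2h^2$ paths, each of cost at most $L$. Step 4 preserves connectivity and does not increase the cost. The total is at most
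$$\frac{nL}{h}+2h^2L=3n^{2/3}L .$$

After step 1, every cluster is connected in $H$, and hence so is every internal demand. The path bought for a group joins its two clusters, so it connects *all* demands of that group. The groups are disjoint and step 2 takes the largest near ones. Therefore the chosen groups contain at least as many demands as any collection of at most $2h^2$ near groups. If $L\ge OPT$, Lemma 1 now shows that at least $k$ demands are connected. □

### 3.2. The doubling algorithm for $k$-Forest

It remains to find a suitable budget.

> **Algorithm $\mathcal B$**
>
> **input:** Graph $G$ with costs $c$, demand set $D$, and integer $k\ge1$.
> **output:** A forest connecting at least $k$ demands.
>
> (1) **let** $L_0$ be the $k$-th smallest of the distances $d(s_1,t_1),\dots,d(s_l,t_l)$
> (2) run algorithm $\mathcal A$ with $L=L_0,\,2L_0,\,4L_0,\dots$ **until** its forest connects at least $k$ demands
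> (3) **return** that forest

**Theorem 3** (The Main Theorem). *On undirected graphs with $n$ vertices and nonnegative edge costs, $k$-Forest can be approximated within factor $6n^{2/3}$ in deterministic polynomial time. In particular, it can be approximated within factor $O(n^{2/3}\log k)$.*

(As in [8], $\log k$ stands for the harmonic number $1+\frac12+\dots+\frac1k$, which is at least 1.)

**Proof.** Every solution connects some demand of distance at least $L_0$, and shortest paths for the $k$ closest demands contain a solution. Hence
$$L_0\le OPT\le kL_0 .$$
By Lemma 2, every call with $L\ge OPT$ succeeds. So algorithm $\mathcal B$ stops after at most $\lceil\log_2k\rceil+1$ calls, each of which takes polynomial time.

Let $L$ be the last budget tried. Either $L=L_0\le OPT$, or the call with budget $L/2$ failed and so $L/2<OPT$. In both cases $L\le 2\,OPT$. By Lemma 2, the output costs at most $3n^{2/3}L\le 6n^{2/3}\,OPT$. □

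No irrational arithmetic is needed: $e$ is light exactly when $n\,c(e)^3\le L^3$, and $\lfloor 2h^2\rfloor$ is the largest integer whose cube is at most $8n^2$. For the running time, we may assume that $G$ is simple, and we have $k\le l\le n^2$. All shortest paths can be computed once in $O(n^3)$ operations. After that, each of the $O(\log n)$ calls to algorithm $\mathcal A$ takes $O(n^2\log n)$ operations. The total is $O(n^3)$ arithmetic operations and comparisons.

## 4. Discussion

The same proof covers the version in which demands carry nonnegative profits and the forest must collect total profit at least $k$, as in the journal version of [7]. One ranks the groups by total profit, and takes $L_0$ to be the least value such that the demands of distance at most $L_0$ have total profit at least $k$. Then $L_0\le OPT\le lL_0$, so $\lceil\log_2 l\rceil+1$ calls suffice, and the ratio is still $6n^{2/3}$.

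The exponent $2/3$ comes from balancing the cost $nL/h$ of the clusters against the cost $2h^2L$ of the paths. Our argument does not recover the better ratios of [2,5], nor the bounds in [5,7,8] that depend only on $k$ and $l$. If the second cost could be reduced to $O(hL)$, the choice $h=\sqrt n$ would give the ratio $O(\sqrt n)$. We do not know whether this can be done by equally elementary means.
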